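# Recovery of Arbitrarily Overlapping Clusters in Factor Models without Pure Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent factor model $X=AZ+E$, with $X\in\mathbb R^p$, correlated factors and uncorrelated noise, the supports of the $K$ columns of $A$ define overlapping clusters of variables. Existing guarantees for estimating these clusters require pure variables or otherwise restrict how the clusters overlap. We show that no such restriction is needed. Suppose that the non-zero loadings are bounded away from zero and in general position, that no factor is nearly a linear combination of the others, and that every cluster has at least a constant multiple of $\log p$ members. Then *every* family of clusters can be recovered to any fixed relative accuracy from $O(\log p)$ observations, in polynomial time, with $K$ unknown and possibly exponential in the sample size. This includes nested, hierarchical and bifactor families, for which $A$ itself is not identifiable.

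Recovery is exact if the clusters are distinct and each inclusion between two of them either holds or fails by a fixed fraction. If also the loadings within each column have a common mean and the clusters have polylogarithmic size, every identifiable column of $A$ is estimated at the rate $\sqrt{\log (p\vee n)/n}$ in the supremum norm. No estimator can improve on $\sqrt{\log p/n}$, even when the factors and the clusters are observed.

## 1. Introduction

We observe $n$ independent copies of a centered vector $X\in\mathbb R^p$ that satisfies

$$X=AZ+E. \tag{1.1}$$

The factor vector $Z\in\mathbb R^K$ has covariance matrix $C$. The noise $E$ is uncorrelated with $Z$ and has diagonal covariance matrix $\Gamma$. None of $A$, $C$, $\Gamma$ and $K$ is known. Our target is the family of overlapping clusters

$$G_a=\{j:A_{ja}\ne0\},\qquad a=1,\dots,K.$$

This formulation of overlapping clustering is due to Bing, Bunea, Ning and Wegkamp (2020). Their algorithm, LOVE, needs only of the order of $\log p$ observations and allows $K>n$. It relies on the presence in each cluster of two *pure variables*, which belong to no other cluster. They show by example that their remaining conditions do not identify $A$.

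Many natural families of clusters lack pure variables. Gene sets in an ontology are nested. In a bifactor model, every variable belongs to a general cluster and to a specific one. If each variable measures one trait by one method, no variable is pure. Moreover, when $G_b\subset G_a$, one can add a multiple of column $b$ of $A$ to column $a$ and absorb the change into $Z$. A method that first identifies $A$ and then reads off its support is therefore not available for nested clusters.

We show that the clusters can be recovered all the same. Let $G_1,\dots,G_K$ be arbitrary fixed subsets of $\{1,\dots,p\}$, and let $C$ and $\Gamma$ be fixed. For a known number $L\ge2$, we assume the following.

- **(i)** $\sum_a|A_{ja}|\le1$ for all $j$, and $|A_{ja}|\ge1/L$ for all $j\in G_a$.
- **(ii)** The non-zero entries of $A$ are independent random variables, independent of the factors and the noise, with densities bounded by $L$.
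- **(iii)** $C$ is positive definite, with $C_{aa}\le1$ and $(C^{-1})_{aa}\le L$ for all $a$, and $\Gamma_{jj}\le 1$ for all $j$.

Condition (i) combines the row scaling of LOVE with a minimal signal strength. It implies that a variable belongs to at most $L$ clusters. Variables that belong to none are allowed.

Condition (ii) is a quantitative form of general position, in the spirit of smoothed analysis (Spielman and Teng, 2004). The matrix $A$ is drawn once. The densities are unknown, may differ from entry to entry, and need not be symmetric. For instance, all loadings may be positive.

Condition (iii) says that each factor retains variance at least $1/L$ after regression on the others. The matrices $C$ and $C^{-1}$ may be dense, and the largest eigenvalue of $C$ may be of order $K$. For comparison, the error bound of LOVE is proportional to $\|C^{-1}\|_{\infty,1}$, which is at least $\max_a(C^{-1})_{aa}$.

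### 1.1. Our contributions

**1. Recovery of every family of clusters.** Theorem 2 is our main result. Under (i)–(iii), our procedure returns a family of sets such that every cluster is close to one of the sets, and every set is close to a cluster. It finds $K$ unless two clusters nearly coincide. The sample size and the smallest cluster size need only be of order $\log p$. The running time is a polynomial whose degree is an absolute constant.

**2. Exact recovery, with nesting allowed.** Theorem 3 shows that every membership of every variable is found if the clusters are distinct and each inclusion $G_b\subseteq G_a$ either holds or fails by a fixed fraction of $G_b$.

**3. Optimal estimation of the identifiable loadings.** In that setting, a column of $A$ can be identified only if its cluster contains no other cluster. Theorem 4 estimates all such columns at the rate that LOVE attains with pure variables. Theorem 5 gives the corresponding lower bound.

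| | LOVE | This work |
|---|---|---|
| Pure variables | two per cluster | none |
| Nested clusters | excluded | allowed |
| Other loadings | arbitrary, after row scaling | conditions (i) and (ii) |
| Smallest cluster | 2 | logarithmic (polylogarithmic for $A$) |
| Sample size | order $\log p$ | order $\log p$ |
| Rate for $A$ | $\sqrt{\log(p\vee n)/n}$ | $\sqrt{\log(p\vee n)/n}$ |

Related work and the limitations of our results are discussed in Section 4.4. All proofs are in the Appendix.

### 1.2. Notation

We write $[p]=\{1,\dots,p\}$, $m=\min_a|G_a|$, $s(j)=\{a:j\in G_a\}$, $\Omega=C^{-1}$ and $\Sigma=ACA^T+\Gamma$. The sample second moment matrix is $\widehat\Sigma$. Row $j$ and column $a$ of $A$ are $A_{j\cdot}$ and $A_{\cdot a}$, both viewed as column vectors. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. The number of non-zero entries of a vector is $\|\cdot\|_0$.

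For a set $J$, $1_J$ is its indicator vector, and $u1_J$ is $u$ with the entries outside $J$ set to zero. We write $\operatorname{ave}_J$, $\operatorname{Var}_J$ and $\operatorname{Cov}_J$ for empirical moments over $j\in J$. Sets are compared in the Jaccard metric

$$\rho(S,S')=|S\triangle S'|/|S\cup S'|.$$

The symbols $c,c',c_*,c_0,c_1,\dots$ denote positive absolute constants.

## 2. Identifiability

We first describe the clusters in terms of $\Sigma$. Let $\epsilon=L/m$. Call a non-zero vector $f$ in the column space of $A$ *irreducible* if it is not a linear combination of vectors $g$ in that space with $\|g\|_0<(1-\epsilon)\|f\|_0$.

**Theorem 1.** *Assume (i)–(iii) and $m>3L$. The following hold almost surely.*

*(a) The matrix $\Sigma$ has exactly one decomposition into a diagonal matrix and a matrix of rank at most $K$. In particular, it determines $K$ and the column space of $A$.*

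*(b) Every column of $A$ is irreducible. Every irreducible $f$ satisfies $\rho(\operatorname{supp}f,G_a)\le3\epsilon$ for some $a$.*

*(c) If $G_b\subseteq G_a$ for some $b\neq a$, then $\Sigma$ and the clusters together do not determine $A_{\cdot a}$ up to scale.*

Thus the supports of the irreducible vectors are essentially the clusters, although the vectors themselves need not be columns of $A$.

**Remark 1.** Theorem 1 does not provide an estimator. When $K>n$, the sample does not even span a space of dimension $K$. Exact zeros and exact linear dependence are also destroyed by noise. Section 3 gives stable and computable substitutes for the column space and for irreducibility.

## 3. Estimation

Our procedure has four steps:

1. generate a list of candidate columns;
2. test the candidates for irreducibility, which gives $\widehat K$ and approximate clusters;
3. decide each membership;
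4. estimate the loadings.

Fix an accuracy $\alpha\in(0,1)$ and put

$$t=\frac{\alpha}{(10L)^6},\qquad \kappa=14Lt,\qquad N=\lceil L/t^4\rceil,\qquad R=\big\lceil3(8L/t)^N\log(p\vee n)\big\rceil .$$

### 3.1. Candidate columns

A *state* is a sum $w\in\mathbb R^p$ of at most $N$ vectors of the form $\pm t^2e_j$. To a state we attach

$$r=\widehat\Sigma w,\qquad S=\{j:\ w_j=0,\ |r_j|>2t^2\},\qquad f=r1_S .$$

The entry $r_j$ is the sample covariance of $X_j$ with $w^TX$. If $w_j=0$, its expectation does not involve $\Gamma$. We call $f$ a *candidate* if $S\ne\varnothing$ and $\|f\|_\infty\le2L$.

Candidates are generated by a random walk. Its inputs are a seed $i\in[p]$ and a possibly empty collection of sets $P_1,\dots,P_k$, called pools.

> **Walk$(i;P_1,\dots,P_k)$.** Start at $w=0$ and repeat the following $N$ times.
> 1. Choose one of the sets $\{i\},S,P_1,\dots,P_k$ uniformly, where $S$ belongs to the current state.
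> 2. Choose $j$ uniformly from that set, or take $j=i$ if it is empty.
> 3. Add $\pm t^2e_j$ to $w$, with a uniform sign. Record the new state if it gives a candidate.

Run the walk without pools $R$ times from every seed. Let $\mathcal L$ be the list of all recorded candidates.

### 3.2. Estimation of $K$ and approximate clusters

The list also contains mixtures of columns, whose supports are unions of clusters. These cannot be recognized from their supports, since a true cluster may be a union of other clusters. We use the values instead.

A candidate $f$ with support $S$ *passes* if there is $h\in[-1,1]^p$ such that

$$h^Tf\ge\frac{|S|}{50L^2},\qquad |h^Tg|\le8Lt\,\|g\|_0\ \text{ for all } g\in\mathcal L \text{ with } \|g\|_0\le(1-2\kappa)|S|. \tag{3.1}$$

This is a linear feasibility problem. A solution $h$ separates $f$ from the candidates with smaller support.

Scan the passing members of $\mathcal L$ in any order. Retain a support if its distance to every previously retained support exceeds $10\kappa$. Denote the retained sets, in order of increasing size, by $\widetilde G_1,\dots,\widetilde G_{\widehat K}$.

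### 3.3. Estimation of the memberships

We construct $\widehat G_1,\dots,\widehat G_{\widehat K}$ in this order. To decide whether $j\in\widehat G_a$, take as pools the sets $\widehat G_c$ with $c<a$ that contain $j$, and run the walk $R$ times from every seed. Exclude $j$ from $\widehat G_a$ if some recorded candidate passes (3.1) and satisfies

$$\rho(S,\widetilde G_a)\le10\kappa,\qquad w_j=0,\qquad |r_j|\le2t,\qquad |P\setminus S|>\kappa|P|\ \text{ for every pool }P. \tag{3.2}$$

Otherwise include $j$. The last requirement in (3.2) prevents a smaller cluster from cancelling the loading of $j$ on factor $a$.

### 3.4. Estimation of the loadings

In this subsection we write $G_a$ for $\widehat G_a$. The *height* of a cluster is the number of sets in the longest strictly increasing chain of clusters ending with it. Let $H\le L$ be the largest height. Put $\varepsilon_k=L^{-c_*(H+1-k)}$, with $c_*$ large, and $T=\lceil\log_2n\rceil$. Assign the variables independently and uniformly to batches $V,V',V_1,\dots,V_T$.

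**(a) Instruments.** Treat the clusters in order of increasing height. For $G_c$ of height $k$, let $\varepsilon=\varepsilon_k$, fix $i\in V\cap G_c$, and start from $w=0$. With $r=\widehat\Sigma w$, the *test vectors* are

- $\operatorname{sign}(r)1_J/|J|$, where $J=V\cap G_b\setminus G_c$, for each $G_b\not\subseteq G_c$;
- $\pm z_b$, for each $G_b\subsetneq G_c$, where $z_b$ has already been constructed.

Apply the following moves for as long as one is available, and at most $L/\varepsilon^2$ times.

- If $v^Tr>2\varepsilon$ for a test vector $v$, replace $w$ by $w-\varepsilon v$.
- If $\operatorname{ave}_{V\cap G_b}|r|\le1/(100L^2)$ for all $b\in s(i)$, replace $w$ by $w+\varepsilon e_i$.

Call the result $w^c$. Let $u$ be $\widehat\Sigma w^c$ with its entries clipped to $[-2L,2L]$, and set

$$z_c=\frac{(u-\operatorname{ave}_Ju)1_J}{4L|J|},\qquad J=V\cap G_c .$$

**(b) Unmixing.** For $j\notin V$, define $\theta^j\in\mathbb R^K$ by $\theta^j_c=(\widehat\Sigma w^c)_j$. Given a $K\times K$ matrix $\widehat B$, let $\widehat\beta^j$ be the vector supported on $s(j)$ for which $\theta^j-\widehat B\widehat\beta^j$ vanishes on $s(j)$.

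Start from $\widehat B=I$. For $k=1,\dots,T$, update simultaneously all entries $\widehat B_{cb}$ with $G_b\not\subseteq G_c$. The update adds the least squares slope, with intercept, of $(\theta^j-\widehat B\widehat\beta^j)_c$ on $\widehat\beta^j_b$ over $j\in V_k\cap G_b\setminus G_c$.

**(c) Scaling.** Fix $j_a\in V_1\cap G_a$. Using the final $\widehat B$, form the ratios $\widehat\beta^j_a/\widehat\beta^{j_a}_a$ for $j\notin V$. Obtain the ratios for $j\in V$ by repeating (a) and (b) with $V'$ in place of $V$. Divide each column of ratios by its largest absolute entry, and call the resulting matrix $\widehat A$.

## 4. Statistical guarantees

We assume that all $Z_a$ and $E_j$ have sub-Gaussian norm at most $\sigma$, where $\sigma\ge1$. Let $\delta=c_0\sigma^2\sqrt{\log(p\vee n)/n}$, with $c_0\geq 1$ large. If $\log p\le n$, then (i) and Bernstein's inequality show that

$$\mathcal E=\{\|\widehat\Sigma-\Sigma\|_\infty\le\delta\}$$

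has probability at least $1-(p\vee n)^{-1}$. Below, *with high probability* means with probability at least $1-c_2(p\vee n)^{-1}$ over the loadings, the sample and the random choices of the procedure.

### 4.1. Statistical guarantee for arbitrary clusters

**Theorem 2.** *Let $G_1,\dots,G_K$ be arbitrary. Assume (i)–(iii) and*

$$n\ge\sigma^4(L/\alpha)^{c_1}\log(p\vee n),\qquad m\ge(L/\alpha)^{c_1}\log(p\vee n). \tag{4.1}$$

*With high probability:*

*(a) $\widehat K\le K$, every $\widetilde G_b$ is within distance $\alpha$ of some $G_a$, and every $G_a$ is within distance $\alpha$ of some $\widetilde G_b$;*

*(b) if $\rho(G_a,G_b)>\alpha$ for all $a\ne b$, then $\widehat K=K$ and, after relabeling, $\rho(\widetilde G_a,G_a)\le\alpha$ for all $a$.*

*Sections 3.1–3.3 take time at most $\exp\{(L/\alpha)^{c_1}\}\,(p\vee n)^{c_3}$.*

**Remark 2.** The error for each cluster is relative to its own size. The sizes may range from order $\log(p\vee n)$ to $p$ within one model.

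**Remark 3.** In Theorem 2, the lower bound in (i) serves only to bound the number of memberships and to make the walk efficient. Suppose it is replaced by $|s(j)|\le L$ for all $j$. Then (a) and (b) still hold if $\mathcal L$ is the list of all candidates, which has at most $(2p+1)^N$ members.

### 4.2. Statistical guarantee for exact recovery

For exact recovery we add a margin condition.

- **(iv)** The clusters are distinct, and for all $a\ne b$, either $G_b\subseteq G_a$ or $|G_b\setminus G_a|\ge|G_b|/L$.

**Theorem 3.** *Assume (i)–(iv), and (4.1) with $\alpha=1/(4L)$. With high probability, $\widehat K=K$ and, after relabeling, $\widehat G_a=G_a$ for every $a$.*

Condition (iv) allows hierarchies, crossed designs, and clusters that are exactly the union of other clusters.

**Remark 4.** The order $\log p$ of the sample size is necessary. Take $K=1$, standard Gaussian $Z$ and $E$, loadings uniform on $[1/2,1]$, and $G_1=[p]\setminus\{j\}$ with $j$ unknown. Even with $Z$ observed, each of these $p$ laws has Kullback–Leibler divergence at most $n/2$ from the law with $G_1=[p]$. By Fano's inequality, the error probability is at least $1-(n/2+\log2)/\log p$.

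### 4.3. Statistical guarantee for $\widehat A$

The scale of a column is not identifiable, so we estimate $A^\circ_{\cdot a}=A_{\cdot a}/\|A_{\cdot a}\|_\infty$. This is the scale that pure variables impose in LOVE. By Theorem 1(c), only clusters of height one have identifiable columns. We need one more condition.

- **(v)** For each $a$, the loadings $A_{ja}$, $j\in G_a$, have a common mean, which need not be known.

**Theorem 4.** *Assume (i)–(v), take $\alpha=1/(4L)$, and suppose that*

$$n\ge\sigma^4L^{c_4H}\log(p\vee n),\qquad m\ge L^{c_4H}\log^2(p\vee n).$$

*With high probability, after relabeling, every cluster $G_a$ that contains no other cluster satisfies*

$$\min_{\pm}\|\pm\widehat A_{\cdot a}-A^\circ_{\cdot a}\|_\infty\le L^{c_4H}\sigma^2\sqrt{\frac{\log(p\vee n)}{n}} .$$

*Section 3.4 takes time polynomial in $p$, $n$ and $L^H$.*

If no cluster contains another, then $H=1$ and the whole matrix $A^\circ$ is estimated at this rate, up to a signed permutation of its columns. The next result shows that the rate is optimal for fixed $L$, whenever $n$ is at most a power of $p$.

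**Theorem 5.** *Let every variable belong to at least one and at most $s$ clusters, and let $m\ge2(s\vee\log_2p)$. Let the non-zero loadings be independent and uniform on $[1/(2s),1/s]$, and let $(Z,E)$ be standard Gaussian. If $n\ge s^2\log p$ and $p\ge c_5$, then every estimator $\widehat A$ satisfies*

$$\mathbb P\Big\{\min_P\|\widehat AP-A^\circ\|_\infty\ge\tfrac1{24}\sqrt{\log p/n}\Big\}\ge\tfrac12,$$

*where $P$ ranges over signed permutation matrices. This holds even if $\widehat A$ is given the clusters and the factors.*

### 4.4. Discussion and related work

Work following LOVE has relaxed the form of the pure variables but kept their existence. Bing, Bunea and Wegkamp (2023) allow them unequal loadings. Kim and Zhou (2023) use one unique child per factor. Moran and Krishnan (2026) treat nonlinear models, and Mishra, Tan and Hsing (2026) treat functional data.

The closest result without pure variables is that of Anandkumar, Hsu, Javanmard and Kakade (2013). They allow correlated factors and identify a generic $A$ when its support satisfies an expansion condition. They recover it by $\ell_1$ minimization under further conditions. Their analysis uses population moments, and expansion excludes nested clusters. The count of zeros in our proof of Theorem 1 is a version of their null space argument.

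Chen, Li and Zhang (2020) showed that inclusions among clusters govern the identifiability of factors, for known clusters and fixed $K$. Sturma et al. (2025) study identifiability for a given support and independent factors. Jennrich and Bentler (2011) give rotation criteria for bifactor patterns. To our knowledge, no earlier method provably recovers an unknown and unrestricted family of clusters.

The problem can also be read as dictionary learning, in which the $n\times K$ matrix of factor values is the dictionary and each atom may be used only $O(\log p)$ times. Spielman, Wang and Wright (2012) treat square dictionaries with random supports. Arora, Ge and Moitra (2014) treat incoherent dictionaries with nearly independent supports. Awasthi and Vijayaraghavan (2018) study arbitrary supports with random values, and their efficient algorithm needs part of the supports to be random.

Several of our tools are standard. The potential argument in Lemma 8 is that of matching pursuit and weak regularity (Mallat and Zhang, 1993; Frieze and Kannan, 1999). Guessing a small set by local sampling was used for overlapping communities by Arora, Ge, Sachdeva and Schoenebeck (2012). Lemma 6 is an instance of the small-ball method (Koltchinskii and Mendelson, 2015). Refinement with fresh batches is common in dictionary learning (Arora, Ge, Ma and Moitra, 2015). The main new ingredients are the tests (3.1) and (3.2), which certify a cluster without identifying its column.

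Our results do not contain those of LOVE, which allow clusters of size two and worst-case loadings. Our constants are also very large, and the running time is exponential in a power of $L/\alpha$. The procedure shows what can be learned in polynomial time. We do not propose it as a practical algorithm, and we report no numerical study.

## Appendix

### A.1. Proof of the result from Section 2

**Proof of Theorem 1.** Consider a square submatrix of $A$ whose support contains a perfect matching. Its determinant is a non-zero polynomial in the loadings, so almost surely all such submatrices are invertible. For non-empty $U\subseteq[K]$, let $G_U=\bigcup_{a\in U}G_a$. Counting memberships gives $|U|\le\epsilon|G_U|$.

(a) We have $|G_U|>2|U|$ for all $U$. By Hall's theorem, after the deletion of any row, $A$ still has two disjoint sets of $K$ linearly independent rows. Anderson and Rubin (1956, Theorem 5.1) show that this condition makes the decomposition unique.

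(b) Let $y$ have support $U$. We claim that $Ay$ has fewer than $|U|$ zeros in $G_U$. Otherwise, among the non-empty sets $J$ of such zeros for which $U_J=U\cap\bigcup_{j\in J}s(j)$ has at most $|J|$ elements, choose a minimal one. By minimality, $|U_J|=|J|$ and Hall's condition holds between $J$ and $U_J$. The corresponding submatrix is thus invertible. But it annihilates $y_{U_J}\ne0$, a contradiction. Hence

$$\|Ay\|_0\ge(1-\epsilon)|G_U|.$$

In particular $A$ is injective, and $\|Ay\|_0<(1-\epsilon)|G_a|$ forces $y_a=0$. So $A_{\cdot a}$ is irreducible.

If $f=Ay$ is irreducible, some $a\in U$ has $|G_a|\ge(1-\epsilon)\|f\|_0\ge(1-2\epsilon)|G_U|$. The sets $G_a$ and $\operatorname{supp}f$ lie in $G_U$ and share at least $(1-3\epsilon)|G_U|$ elements, which proves (b).

(c) Replace $A_{\cdot a}$ by $A_{\cdot a}+uA_{\cdot b}$ and $Z_b$ by $Z_b-uZ_a$. For small $u$, this changes neither $X$ nor the clusters. ∎

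### A.2. Proofs of the results from Section 4.1

The first lemma says that a column cannot be cancelled on much of its cluster. Its conditions do not involve $K$.

**Lemma 6.** *Let $J\subseteq G_a$ be fixed, $0<\varepsilon<1$ and $|J|\ge16\Lambda^2/\varepsilon^4$. With probability at least $1-\exp(-\varepsilon^2|J|/2)$, for all $x\ge\varepsilon$ and all $y$ with $y^T\Omega y\le\Lambda^2$ and $y_a\neq0$,*

$$\big|\{j\in J:|A_{j\cdot}^Ty|\le x\}\big|\le\Big(\frac{4Lx}{|y_a|}+\varepsilon\Big)|J|. \tag{A.1}$$

*Proof.* Replacing $y$ by $\varepsilon y/x$, we may take $x=\varepsilon$. Let $\phi$ equal $1$ on $[-\varepsilon,\varepsilon]$, vanish outside $[-2\varepsilon,2\varepsilon]$, and be linear in between. Conditioning on all entries of row $j$ except $A_{ja}$ gives $\mathbb E\phi(A_{j\cdot}^Ty)\le4L\varepsilon/|y_a|$.

Let $W$ be the supremum over $y^T\Omega y\le\Lambda^2$ of $\operatorname{ave}_J\{\phi(A_{j\cdot}^Ty)-\mathbb E\phi(A_{j\cdot}^Ty)\}$. By (i) and (iii), $A_{j\cdot}^TCA_{j\cdot}\le1$. Symmetrization and contraction, with independent signs $\zeta_j$, give

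$$\mathbb EW\le\frac{2\Lambda}{\varepsilon|J|}\,\mathbb E\Big\|\sum_{j\in J}\zeta_jC^{1/2}A_{j\cdot}\Big\|_2\le\frac{2\Lambda}{\varepsilon\sqrt{|J|}}\le\frac\varepsilon2 .$$

The bounded differences inequality then gives $\mathbb P(W>\varepsilon)\le\exp(-\varepsilon^2|J|/2)$. ∎

For $c_1$ large, (4.1) implies $K\le p$, $\delta\le t^4/(2L)$ and $N\le t^2m$. It also implies that, with high probability, (A.1) holds for every $a$ with $J=G_a$, $\varepsilon=t^2$ and $\Lambda=2L/t^2$.

Let $h^a=(A_{\cdot a}-\mathbb EA_{\cdot a})/2\in[-1,1]^p$. A density bounded by $L$ has variance at least $1/(12L^2)$. By Hoeffding's inequality, with high probability,

$$(h^a)^TA_{\cdot a}\ge\frac{|G_a|}{25L^2}\ \text{ for all }a,\qquad|(h^a)^TA_{\cdot b}|\le t^2|G_b|\ \text{ for all }a\ne b. \tag{A.2}$$

In Sections A.2 and A.3 we work on these events and on $\mathcal E$. There we make no further use of the randomness of $A$.

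For a state $w$, let $y=CA^Tw$. By (i) and (iii), $y^T\Omega y\le\|w\|_1^2\le\Lambda^2$, so (A.1) applies to $y$. Also

$$|r_j-A_{j\cdot}^Ty|\le\delta\|w\|_1\le t^2\quad\text{whenever }w_j=0. \tag{A.3}$$

Call $b$ *active* if $|y_b|\ge t$. Let $\bar y$ be $y$ with its inactive entries set to zero.

**Lemma 7.** *(a) For every state and every active $b$, $|G_b\setminus S|\le\kappa|G_b|$. Moreover, $\sum_{b\text{ active}}|G_b|\le2L|S|$.*

*(b) For every candidate, $\|y\|_\infty\le13L^2$ and $\|f-A\bar y\|_1\le7Lt|S|$.*

*Proof.* (a) If $j\notin S$, then $w_j\ne0$ or $|A_{j\cdot}^Ty|\le3t^2$. By (A.1), $|G_b\setminus S|\le N+(12Lt+t^2)|G_b|\le\kappa|G_b|$. The second claim follows because $|G_b|\le2|G_b\cap S|$ and each variable is in at most $L$ clusters.

(b) If $w_j=0$, then $|A_{j\cdot}^Ty|\le3L$. So (A.1) gives $1-t^2\le12L^2/|y_b|+t^2$ for every $b$ with $y_b\neq0$, which proves the first bound.

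If $w_j=0$, then also $|f_j-A_{j\cdot}^T\bar y|\le3t^2+t\le2t$. This difference vanishes outside $S$ and the active clusters, which together have at most $3L|S|$ elements. These indices contribute at most $6Lt|S|$.

Indices with $w_j\ne0$ contribute only if some cluster is active, and then $m\le2|S|$. Their contribution is at most $13L^2N\le26L^2t^2|S|\le Lt|S|$. ∎

Call a candidate *faithful to $a$* if

$$|S\setminus G_a|\le t|S|,\qquad|G_a\setminus S|\le\kappa|G_a|,\qquad\|f-A_{\cdot a}\|_1\le20Lt|G_a|.$$

For a state and a fixed $a$, let $\Delta=y-e_a$ and define the mismatch set

$$M=\{j:|A_{j\cdot}^T\Delta|>t^2\}.$$

By (A.3), $S\setminus G_a\subseteq M$.

**Lemma 8.** *Fix $a$, a seed $i\in G_a$, an index $j_0\ne i$, and at most $L$ pools, each of which is a cluster. With probability at least $(t/8L)^N$, the walk records a candidate with the following properties:*

*(a) it is faithful to $a$, and $w_{j_0}=0$;*

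*(b) $|P\cap M|\le t|P|$ for every pool $P$;*

*(c) no pool $G_c$ with $c\neq a$ is active.*

*Proof.* Call a state *terminal* if $i\notin M$, $|S\cap M|\le t|S|$ and (b) holds. Call a step *good* if it chooses $j\in M\setminus\{j_0\}$ and the sign opposite to that of $A_{j\cdot}^T\Delta$.

From a non-terminal state, a step is good with probability at least $t/(8L)$. This is clear if $i\in M$, since there are at most $2L$ sets to choose from. If $i\notin M$, then $|A_{i\cdot}^Ty|\ge1/L-t^2\ge t$. Hence some cluster is active and $|S|\ge m/2$. Either $S$ or a pool has more than a fraction $t$ of its elements in $M$. As $tm\ge4$, that set has at least a fraction $t/2$ in $M\setminus\{j_0\}$, which gives the bound.

Consider the potential $\Phi=\Delta^T\Omega\Delta$, which starts at $\Omega_{aa}\le L$. Adding a vector $v$ to $w$ changes $\Phi$ by

$$2v^TA\Delta+v^TACA^Tv\le2v^TA\Delta+\|v\|_1^2. \tag{A.4}$$

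A good step therefore lowers $\Phi$ by more than $t^4$, and $N$ consecutive good steps from the start are impossible. So, with probability at least $(t/8L)^N$, the walk reaches a terminal state by good steps only.

At that state, $w_{j_0}=0$, $S\ne\varnothing$ and $\Phi\le L$. By the Cauchy–Schwarz inequality, $\|\Delta\|_\infty\le\sqrt L$. Hence $\|f\|_\infty\le2L$, and $f$ is a candidate. Applying (A.1) to $\Delta$ gives

$$|G_c\setminus M|\le\kappa|G_c|\quad\text{whenever }|\Delta_c|\ge t. \tag{A.5}$$

Together with (b), this proves (c).

We next show that $|\Delta_a|<t$. Suppose not. Then (A.5) applies to every active $c$, so by Lemma 7(a) at least half of each active cluster lies in $S\cap M$. On the other hand, every $j\in S\setminus M$ is in $G_a$. It therefore has $|A_{j\cdot}^Ty|\ge1/L-t^2\ge t$ and lies in an active cluster. Hence

$$(1-t)|S|\le\sum_{c\text{ active}}|G_c|\le2L|S\cap M|\le2Lt|S|,$$

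which is impossible.

Thus $a$ is active, and $|G_a\setminus S|\le\kappa|G_a|$. Also $|S\setminus G_a|\le|S\cap M|\le t|S|$. Summing separately over $S\setminus M$, $S\cap M$ and $G_a\setminus S$,

$$\|f-A_{\cdot a}\|_1\le2t^2|S|+(2L+1)t|S|+\kappa|G_a|\le20Lt|G_a|.\qquad∎$$

By the choice of $R$, the event of Lemma 8 occurs in at least one of $R$ runs, except with probability $(p\vee n)^{-3}$. So with high probability $\mathcal L$ contains a faithful candidate for every $a$. We assume this from now on.

**Lemma 9.** *(a) Every faithful candidate passes (3.1).*

*(b) If a candidate passes (3.1), then some $b$ satisfies $|y_b|\ge1/(200L^3)$ and $\rho(S,G_b)\le5\kappa$.*

*Proof.* (a) Let $f$ be faithful to $a$, and take $h=h^a$. Since $|S|\le|G_a|/(1-t)$, (A.2) gives

$$h^Tf\ge\Big(\frac1{25L^2}-20Lt\Big)|G_a|\ge\frac{|S|}{50L^2}.$$

If $g\in\mathcal L$ and $\|g\|_0\le(1-2\kappa)|S|$, then $\|g\|_0<(1-\kappa)|G_a|$. By Lemma 7(a), $a$ is not active for $g$. Lemma 7 and (A.2) now give

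$$|h^Tg|\le7Lt\|g\|_0+13L^2\cdot t^2\cdot2L\|g\|_0\le8Lt\|g\|_0 .$$

(b) Let $h$ satisfy (3.1). Call $b$ *large* if $|G_b|>(1-3\kappa)|S|$. If $b$ is not large, a candidate $g\in\mathcal L$ faithful to $b$ has $\|g\|_0\le|G_b|/(1-t)\le(1-2\kappa)|S|$. Hence

$$|h^TA_{\cdot b}|\le8Lt\|g\|_0+20Lt|G_b|\le30Lt|G_b|.$$

For large $b$ we use $|h^TA_{\cdot b}|\le|G_b|$. Let $y^*$ be the maximum of $|y_b|$ over the large active $b$, or zero if there are none. By Lemma 7,

$$\frac{|S|}{50L^2}\le h^Tf\le7Lt|S|+2L|S|\,(13L^2\cdot30Lt+y^*).$$

Since $t\le(10L)^{-6}$, this forces $y^*\ge1/(200L^3)$. For an index $b$ attaining $y^*$,

$$|S\triangle G_b|=|S|-|G_b|+2|G_b\setminus S|\le3\kappa|S|+2\kappa|G_b|\le5\kappa|S\cup G_b|.\qquad∎$$

**Proof of Theorem 2.** By Lemma 9(b), we can assign to each retained set a cluster within distance $5\kappa$. Retained sets are more than $10\kappa$ apart, so the assignment is injective and $\widehat K\le K$.

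For each $a$, the support of a faithful candidate is within $5\kappa$ of $G_a$. By Lemma 9(a), it is also within $10\kappa$ of a retained set. As $20\kappa\le\alpha$, this proves (a). The cluster assigned to that retained set is within $20\kappa$ of $G_a$. Under the hypothesis of (b), it must be $G_a$ itself, so the assignment is a bijection.

Sections 3.1–3.3 solve at most $(1+\widehat Kp)pRN$ linear programs, and $\widehat K\le|\mathcal L|\le pRN$. Each program has $p$ variables and $O(pRN)$ constraints. The entries of $\widehat\Sigma$ may be rounded to precision $1/n$, at the cost of enlarging $c_0$. This gives the running time. ∎

For Remark 3, take good steps, with no index excluded, until $M=\varnothing$. This requires fewer than $N$ steps. Then (A.5) gives $|\Delta_a|<t$ directly, so the resulting candidate is faithful. The rest of the proof is unchanged.

### A.3. Proof of the result from Section 4.2

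**Proof of Theorem 3.** Of two distinct clusters, one of largest size is not contained in the other. So (iv) gives $\rho(G_a,G_b)\ge1/(2L)>\alpha$. By the preceding proof, $\widehat K=K$, and we may label the clusters so that $\rho(\widetilde G_a,G_a)\le5\kappa$.

Consider a passing candidate with $\rho(S,\widetilde G_a)\le10\kappa$. The index given by Lemma 9(b) must be $a$, so

$$|y_a|\ge1/(200L^3),\qquad|S\triangle G_a|\le6\kappa|G_a|.$$

We claim that every other active index $c$ satisfies $c<a$. By Lemma 7(a), $|G_c|\le2|G_a|$ and $|G_c\setminus G_a|\le8\kappa|G_a|$. Therefore

$$|G_a|-|G_c|=|G_a\triangle G_c|-2|G_c\setminus G_a|\ge\Big(\frac1{2L}-16\kappa\Big)|G_a|.$$

For every $b$, the sizes of $\widetilde G_b$ and $G_b$ differ by at most $6\kappa|G_b|$. Since $28\kappa<1/(2L)$, we get $|\widetilde G_c|<|\widetilde G_a|$, which proves the claim.

Now suppose that $\widehat G_c=G_c$ for all $c<a$, and fix $j$.

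*Case $j\in G_a$.* Suppose that a passing candidate satisfies (3.2). An active $c\in s(j)\setminus\{a\}$ would be a pool, by the claim. Lemma 7(a) would then contradict the last part of (3.2). So there is no such $c$, and

$$|r_j|\ge|y_a|/L-t-t^2>2t.$$

This also contradicts (3.2). Hence $j\in\widehat G_a$.

*Case $j\notin G_a$.* Except with probability $(p\vee n)^{-3}$, some run records a candidate as in Lemma 8, with $j_0=j$. It passes (3.1), and it has $w_j=0$ and $\rho(S,\widetilde G_a)\le10\kappa$. By the claim and Lemma 8(c), no $c\in s(j)$ is active. Hence $|r_j|\le t+t^2\le2t$.

A pool $P$ contains $j$, so $P\not\subseteq G_a$, and (iv) gives $|P\setminus G_a|\ge|P|/L$. Since $S\setminus G_a\subseteq M$,

$$|P\setminus S|\ge(1/L-t)|P|>\kappa|P|.$$

So (3.2) holds and $j\notin\widehat G_a$.

Induction on $a$ and a union bound over the at most $p^2$ pairs $(a,j)$ complete the proof. ∎

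### A.4. Proofs of the results from Section 4.3

**Lemma 10.** *Assume (i), (ii) and (v). Let $J\subseteq G_b$ be fixed. Let $v_j$, $j\in J$, be vectors with $\|v_j\|_2\le1$ that are jointly independent of $(A_{jb})_{j\in J}$. For $\varepsilon\le1/(100L^2)$, with probability at least $1-c'\exp(-c\varepsilon^2|J|)$,*

$$\operatorname{Var}_J(A_{\cdot b})\ge1/(24L^2),\qquad\|\operatorname{Cov}_J(A_{\cdot b},v)\|_2\le\varepsilon .$$

*Proof.* Let $\nu$ be the common mean. The variance equals $\operatorname{ave}_J\{(A_{jb}-\nu)^2\}-\{\operatorname{ave}_J(A_{jb}-\nu)\}^2$, and $\mathbb E(A_{jb}-\nu)^2\ge1/(12L^2)$. Hoeffding's inequality gives the first bound.

The covariance equals $\operatorname{ave}_J\{(A_{jb}-\nu)(v_j-\operatorname{ave}_Jv)\}$. Given $v$, the summands are independent and centered, with norm at most $4$. The expected norm of their average is at most $4/\sqrt{|J|}$, and the bounded differences inequality gives the second bound. ∎

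**Proof of Theorem 4.** By Theorem 3, it suffices to analyze Section 3.4 applied to the true clusters. We write $O_L(x)$ for a quantity bounded in absolute value by $L^cx$, where $c$ is an absolute constant that does not depend on $c_*$. We choose $c_*$ large, and then $c_4$ large in terms of $c_*$.

By Chernoff's bound, with high probability every batch meets every $G_b$, and every non-empty $G_b\setminus G_c$, in at least $m'=m/\{2L(T+2)\}$ elements. We condition on such a partition.

For each of these intersections $J$ with $V$, Lemma 6 holds with high probability for $\varepsilon=\varepsilon_1$ and $\Lambda^2=4L$. Taking $x=|y_b|/(16L)$, whenever this is at least $\varepsilon_1$, gives

$$|y_b|\le32L\big(\operatorname{ave}_J|Ay|+\varepsilon_1\big)\quad\text{if }y^T\Omega y\le4L. \tag{A.6}$$

We also apply Lemma 10 to each column $c$, with $J=V\cap G_c$, $\varepsilon=\varepsilon_1$ and $v_j=C^{1/2}(A_{j\cdot}-A_{jc}e_c)$. It gives $\operatorname{Var}_J(A_{\cdot c})\ge1/(24L^2)$ and

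$$\operatorname{Cov}_J(A_{\cdot c},Ay)=\operatorname{Var}_J(A_{\cdot c})\,y_c+O_L(\varepsilon_1)\quad\text{if }y^T\Omega y\le4L. \tag{A.7}$$

**Step 1: the instruments.** Let $y^c=CA^Tw^c$ and $d_c=y^c_c$. We show by induction on the height $k$ of $G_c$ that

$$\|w^c\|_1\le L/\varepsilon_k,\qquad\frac1{200L^2}\le|d_c|\le2L,\qquad y^c_b=O_L(\varepsilon_k)\ \text{ for }b\ne c, \tag{A.8}$$

and that, for a number $\gamma_c$ with $1/\gamma_c=O_L(1)$,

$$z_c^TAy=\gamma_cy_c+O_L(\varepsilon_k)\quad\text{if }y^T\Omega y\le4L. \tag{A.9}$$

The implied constants will not depend on $k$.

Write $\varepsilon=\varepsilon_k$. For $c_*$ large, the error in (A.9) is at most $\varepsilon/2$ for every cluster of smaller height. All test vectors have $\ell_1$ norm at most one, so $\|w\|_1\le L/\varepsilon$ throughout the loop. With $y=CA^Tw$, we have $r=Ay+\Gamma w+(\widehat\Sigma-\Sigma)w$. For each of the sets $J$ above, therefore,

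$$\operatorname{ave}_J|r-Ay|\le(\delta+1/m')L/\varepsilon\le\varepsilon/2 .$$

Every test vector $v$ is supported on such a set, with entries at most $1/|J|$ in absolute value. Hence $|v^Tr-v^TAy|\le\varepsilon/2$.

Let $\Delta=y-\operatorname{sign}(A_{ic})e_c$ and $\Phi=\Delta^T\Omega\Delta$. Initially $\Phi\le L$, and $y^T\Omega y\le4L$ as long as this holds. We check that each move lowers $\Phi$ by at least $\varepsilon^2$.

For a move of the first kind, $|v^TA_{\cdot c}|\le\varepsilon/2$. Indeed, either $v$ vanishes on $G_c$, or (A.9) for a cluster of smaller height applies with $y=e_c$. Hence $v^TA\Delta\ge\varepsilon$.

For a move of the second kind, (A.6) gives $|y_b|\le1/(2L)$ for all $b\in s(i)$. Hence $A_{i\cdot}^T\Delta\le-1/(2L)\le-\varepsilon$.

In both cases, (A.4) gives the claimed decrease. So the loop ends because no move is available. At that point, $y_b=O_L(\varepsilon)$ for all $b\neq c$. This follows from (A.6) if $G_b\not\subseteq G_c$, and from $|\gamma_by_b|\le3\varepsilon$ if $G_b\subsetneq G_c$. Since the second move is unavailable, $\|y\|_\infty\ge1/(200L^2)$, and the maximum must be attained at $c$. Also $|y_c|\le1+\sqrt L\le2L$. This proves (A.8).

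For $J=V\cap G_c$, it follows that $\operatorname{ave}_J|u-d_cA_{\cdot c}|=O_L(\varepsilon)$. With (A.7), this proves (A.9) for $\gamma_c=d_c\operatorname{Var}_J(A_{\cdot c})/(4L)$.

**Step 2: removing the ambiguity due to nesting.** Put $B_{cb}=y^c_b/d_b$ and $\beta^j_b=d_bA_{jb}$. Each $w^c$ is supported on $V$, so for $j\notin V$,

$$\theta^j=B\beta^j+\xi^j,\qquad\|\xi^j\|_\infty\le\delta':=L\delta/\varepsilon_1 .$$

By (A.8), $\|B-I\|_\infty=O_L(\varepsilon_H)$.

Let $U_b=\{c:G_b\subseteq G_c\}$, a set of at most $L$ elements. Define $Q$ by letting its column $b$ equal $(B_{U_bU_b})^{-1}e_b$ on $U_b$, and zero elsewhere. The columns of $Q-I$ have $\ell_1$ norm $O_L(\varepsilon_H)$. So $Q$ is invertible, and the same bound holds for $Q^{-1}-I$.

Let $\bar B=BQ$ and $\bar\beta^j=Q^{-1}\beta^j$. Then $\theta^j=\bar B\bar\beta^j+\xi^j$, and the following hold.

- $\bar B_{cb}=I_{cb}$ whenever $G_b\subseteq G_c$. These are the entries of $\widehat B$ that are never updated.
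- $\bar\beta^j$ is supported on $s(j)$. Indeed, $U_b\subseteq s(j)$ for $b\in s(j)$, so $Q$ maps the vectors supported on $s(j)$ onto themselves.
- $\|\bar B-I\|_\infty\le\mu$ and $\|\bar\beta^j-\beta^j\|_1\le\mu$, for a number $\mu$ with $\varepsilon_H\le\mu=O_L(\varepsilon_H)$.
- If $G_a$ has height one, then row $a$ of $Q$ vanishes off the diagonal. Hence $\bar\beta^j_a=d_aA_{ja}/Q_{aa}$ for all $j$.

**Step 3: contraction.** Let $D=\bar B-\widehat B$ just before batch $V_k$ is used. Suppose that $\|D\|_\infty\vee\delta'\le e\le2\mu$. Then $\|\widehat B-I\|_\infty\le3\mu$. Hence the submatrix of $\widehat B$ on $s(j)$ has an inverse whose rows have $\ell_1$ norm at most $2$. It follows that

$$\|\widehat\beta^j-\bar\beta^j\|_\infty=O_L(e),\qquad\|\widehat\beta^j-\beta^j\|_\infty=O_L(\mu). \tag{A.10}$$

Fix $G_b\not\subseteq G_c$ and $J=V_k\cap G_b\setminus G_c$. We have

$$\theta^j-\widehat B\widehat\beta^j=D\bar\beta^j+\widehat B(\bar\beta^j-\widehat\beta^j)+\xi^j .$$

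For $j\in J$ we have $c\notin s(j)$, so coordinate $c$ of the middle term involves only off-diagonal entries of $\widehat B$. Therefore

$$(\theta^j-\widehat B\widehat\beta^j)_c=D_{cb}\widehat\beta^j_b+g_j+O_L(\delta'+\mu e),\qquad g_j=\sum_{b'\ne b}D_{cb'}d_{b'}A_{jb'}=O_L(e).$$

The quantities $D$ and $d$ are functions of the samples of $(Z,E)$ and of the loadings in $V,V_1,\dots,V_{k-1}$. Condition on these, and on all columns of $A$ other than $b$. Then $g$ is fixed, while $(A_{jb})_{j\in J}$ keeps its law. We do not condition on $\mathcal E$ here, but intersect with it afterwards. Lemma 10 with $\varepsilon=\varepsilon_1$, together with (A.10), gives

$$\operatorname{Cov}_J(\widehat\beta_b,g)=O_L(\mu e),\qquad1/\operatorname{Var}_J(\widehat\beta_b)=O_L(1).$$

By the lower bound on $m$, these hold with high probability for all $k$, $b$ and $c$ simultaneously.

The fitted slope is thus $D_{cb}+O_L(\delta'+\mu e)$. After the update, $\|D\|_\infty\le L^{c_6}(\delta'+\mu e)$ for an absolute constant $c_6$. Take $c_*$ so large that $L^{c_6}\mu\le1/2$. The lower bound on $n$ gives $2L^{c_6}\delta'\le\mu$. By induction, after $k$ batches we may take

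$$e=2^{-k}\mu+2L^{c_6}\delta'.$$

After $T$ batches, $e=O_L(\delta')$, because $2^{-T}\le1/n\le\delta$.

**Step 4: scaling.** Let $G_a$ have height one. By Step 2, $\bar\beta^j_a/\bar\beta^{j_a}_a=A_{ja}/A_{j_aa}$ and $1/\bar\beta^{j_a}_a=O_L(1)$. By (A.10), the estimated ratios have error $O_L(\delta')$ for $j\notin V$. The same argument with $V'$ covers $j\in V$.

The largest absolute ratio is at least one, so the final normalization at most doubles the error. Since $\delta'=L^{c_*H+1}\delta$, the bound follows. Each loop in Section 3.4 has at most $L/\varepsilon_1^2$ or $T$ iterations, which gives the running time. ∎

**Proof of Theorem 5.** Let $x=\frac1{24}\sqrt{\log p/n}$, so that $x\le1/(24s)$. Note that $K\le sp/m\le p/2$.

Reveal the factors, and the position and value $M_a$ of the maximum of each column. At least $p/2$ rows contain no column maximum. In each of these rows, hide one non-zero entry. Reveal all other entries.

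With probability $1-o(1)$ as $p\to\infty$, every $M_a$ is at least $3/(4s)$ and every factor has sample sum of squares at most $8n$. Condition on the revealed data, and suppose that this event holds. The hidden entries are independent, and each is uniform on an interval of length at least $1/(4s)$. The information about each one is an independent Gaussian observation with variance at least $1/(8n)$.

Suppose that $\widehat A$ has loss less than $x$. The non-zero entries of $A^\circ$ are at least $1/2$. After deleting the entries of $\widehat A$ below $1/4$ in absolute value, we therefore know the $\ell_1$ norm of each row of $A^\circ$ to within $sx$. Since $M_a\le1/s$, this determines every hidden entry to within $x$.

For a single hidden entry, compare the values $u$ and $u+3x$. The two probabilities of an error larger than $x$ sum to at least $2\Psi(3x\sqrt{2n})$, where $\Psi$ is the standard normal tail function. Both values lie in the interval for at least half of its points $u$. Averaging over $u$, the Bayes error probability is at least

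$$\tfrac12\Psi\big(\sqrt{2\log p}/8\big)\ge p^{-1/2}$$

for large $p$. The posterior is a product measure, so all hidden entries are estimated to within $x$ with probability at most $(1-p^{-1/2})^{p/2}$. This tends to zero, which proves the theorem. ∎
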